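\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\hchi}{\widehat\chi}
\newcommand{\eps}{\epsilon}

\title{Sharp complexity of Adagrad for nonconvex\\
bound-constrained problems with relative gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bound-constrained Adagrad method of Gratton, Jerad and Toint finds an
$\eps$-critical point in $\calO(\eps^{-2})$ iterations when gradients are
exact, and was reported to be almost unaffected by componentwise relative
Gaussian noise. We determine, up to logarithmic factors, the worst-case
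complexity of its first-order version under that noise. The dimension
$n\ge5$ is fixed, the bounds are at least two apart, and the gradient norm,
its Lipschitz constant and the initial gap are at most one. The answer
depends on the noise level $\tau\le1$ through an explicit number $\rho$ of
order $\tau^3e^{-1/(2\tau^2)}$. For any fixed $\eta\in(0,1)$, the complexity
is $\eps^{-2}+\rho^3\eps^{-8}$ if $\eps\ge(1+\eta)\rho$, and it is infinite
if $\eps\le(1-\eta)\rho$ and $\tau$ is small. The lower bounds follow from
an example in five variables, in which the noise at an active bound drives
another variable uphill.
\end{abstract}

\section{Introduction}

Tolerance to noise is the main argument for methods which, like Adagrad
\cite{DHS}, never evaluate the objective function. Gratton, Jerad and Toint
\cite{GJT} extended Adagrad to nonconvex problems with bounds. They proved
that their algorithm, \textsf{ASTR1B}, needs $\calO(\eps^{-2})$ iterations
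to find an $\eps$-critical point when gradients are exact. They also
multiplied each gradient component by $1+\tau\mathcal N(0,1)$ and observed
essentially no loss of reliability for $\tau$ up to $25\%$. This paper
determines how far their theorem extends to the setting of their experiments.

One would expect it to extend in full. Without constraints, Adagrad keeps
its deterministic rate, up to logarithms, when the variance of the noise is
proportional to the squared gradient \cite{WZMC,HL} (see \cite{Faw,AK} for
the variant with a single weight). With convex constraints, projected
stochastic methods reach any accuracy $\eps$ in roughly $\eps^{-4}$
iterations, even under additive noise \cite{DD,AMC}.

The closest earlier work is that of Bellavia, Gratton, Morini and Toint
\cite{BGMT} on a projection-based successor of \textsf{ASTR1B}. They obtain
the order $\eps^{-2}$ when the average gradient error is small enough, bound
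the criticality measure in terms of this error otherwise, and show that
unbiasedness alone may be insufficient. That a nonlinear function of an
unbiased gradient may limit the attainable accuracy is also known for
clipping \cite{KHS}. That Adagrad can be slowed by a gradient which does not
vanish at the solution was shown for composite convex problems in
\cite{BSP}. To our knowledge, neither the attainable accuracy nor the
complexity of \textsf{ASTR1B} under relative noise was known.

We obtain both for the first-order version of the method, in fixed dimension
$n\ge5$ and under the normalizations AS.1--AS.4 below. Let
$\xi=1+\tau\mathcal N(0,1)$ and $\rho=\E\xi_-/\E\xi_+$, where $\xi_\pm$ are
the positive and negative parts of $\xi$. For fixed $\eta\in(0,1)$ and up to
logarithmic factors, the number of iterations needed in the worst case to
succeed with probability one half is
\[
\begin{array}{ll}
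\eps^{-2} & \text{if } \eps\ge\sqrt\rho,\\[2pt]
\rho^3\eps^{-8} & \text{if } (1+\eta)\rho\le\eps\le\sqrt\rho,\\[2pt]
+\infty & \text{if } \eps\le(1-\eta)\rho \text{ and $\tau$ is small.}
\end{array}
\]
Two effects are responsible. First, the noise moves each bound inwards by
$\rho$, so that the method addresses a slightly different problem. Second,
it solves that problem at the rate $k^{-1/8}$ rather than the familiar
$k^{-1/4}$. The reason is that the fluctuations of a variable with a large
weight can push a variable with a small weight uphill. Our example borrows
this mechanism from the Brownian ratchets of statistical physics \cite{Rei}.
The lower bounds concern this algorithm, not all algorithms using the same
oracle.

Section~\ref{algo-s} states the algorithm and three lemmas on its steps.
The upper bound is given in Section~\ref{upper-s} and its sharpness is
established in Section~\ref{lower-s}. Section~\ref{num-s} returns to the
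experiments of \cite{GJT}, and Section~\ref{concl-s} concludes. The longer
proofs are in the Appendix.

\section{Adagrad with bounds and noisy gradients}\label{algo-s}

We minimize $f$ on $\calF=\{x\in\R^n\mid \ell_i\le x_i\le u_i\}$, starting
from $x_0\in\calF$, under the following assumptions.
\begin{description}
\item[AS.1:] $f$ is continuously differentiable and its gradient $g$ is
  Lipschitz continuous on $\calF$ with constant one;
\item[AS.2:] $f(x_0)-\inf_\calF f\le1$;
\item[AS.3:] $\|g(x)\|\le1$ for $x\in\calF$;
\item[AS.4:] $u_i-\ell_i\ge2$ for all $i$, infinite bounds being allowed.
\end{description}
The last two are not made in \cite{GJT}. AS.3 fixes the scale of the noise,
and AS.4 prevents a variable from being close to both of its bounds.

Let $\delta_i(x)$ be the minimum of one and the distance from $x_i$ to the
bound in the direction $-\sgn(g_i(x))$, with $\sgn(0)=1$. Let $\delta_i'(x)$
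be the same quantity for the opposite direction, so that
$\max[\delta_i,\delta_i']=1$ by AS.4. The criticality measure of \cite{GJT} is
\[
\chi(x)=\Big(\sum_{i=1}^n g_i(x)^2\,\delta_i(x)^2\Big)^{1/2}.
\]
The noise factors $\xi_{i,k}$ are independent copies of
$\xi=1+\tau\mathcal N(0,1)$, where $\tau\in(0,1]$. We study \textsf{ASTR1B}
with Adagrad weights and no Hessian approximation, which is the variant
called \textsf{ASTR1B(0)} in \cite[Section~5]{GJT}.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 2.1: \textsf{ASTR1B(0)} with relative noise}
\begin{description}
\item[Step 0: Initialization.] Given $x_0\in\calF$ and $\varsigma\in(0,1]$,
 set $w_{i,-1}=\sqrt\varsigma$ for all $i$, and $k=0$.
\item[Step 1: Weights.] For each $i$, observe
 $\widehat g_{i,k}=\xi_{i,k}\,g_i(x_k)$. Let $\widehat d_{i,k}$ be the
 distance from $x_{i,k}$ to the bound in the direction
 $-\sgn(\widehat g_{i,k})$, and set
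 \[
 \hchi_{i,k}=|\widehat g_{i,k}|\min[1,\widehat d_{i,k}],\qquad
 w_{i,k}=(w_{i,k-1}^2+\hchi_{i,k}^2)^{1/2}.
 \]
\item[Step 2: New iterate.] Set
 $s_{i,k}=-\sgn(\widehat g_{i,k})\min[\hchi_{i,k}/w_{i,k},\widehat d_{i,k}]$
 and $x_{k+1}=x_k+s_k$. Increase $k$ by one and go to Step~1.
\end{description}}}
\medskip

We denote by $N(\eps,\tau)$ the least $K$ such that, for every problem in
dimension $n$ satisfying AS.1--AS.4, $\min_{k\le K}\chi(x_k)\le\eps$ with
probability at least $\frac12$. It is $+\infty$ if there is no such $K$.
The algorithm is not required to recognize a good iterate.

The symbols $\lesssim$, $\asymp$ and $\calO$ hide constants which depend
only on $n$ and $\varsigma$, and in particular not on $\tau$. We set
\[
a=\E\xi_+,\qquad b=\E\xi_-=a-1,\qquad \rho=b/a,\qquad \beta=\E\xi_-^2 .
\]
A change of variable gives
$\E\xi_-^j=(2\pi)^{-1/2}\tau^{2j+1}e^{-1/(2\tau^2)}
\int_0^\infty z^je^{-z-\tau^2z^2/2}dz$. Hence
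\begin{equation}\label{moments}
\rho\asymp b\asymp\tau^3e^{-1/(2\tau^2)},\qquad
\beta\asymp\tau^2\rho,\qquad \E\xi_-^3\le3\beta,
\end{equation}
the last bound following from an integration by parts. We also have
$\rho^2\le\beta$ and $\rho,\beta<0.08$.

When considering one variable at one iteration, we drop the indices and write
\[
v=w_{i,k-1},\qquad t=|g|/v,\qquad d=\delta-\rho\delta'.
\]
These quantities are known before $\xi_{i,k}$ is drawn, and $\E_k$ denotes
expectation conditional on iterations $0,\dots,k-1$. The first lemma shows
that the mean step is governed by $d$ rather than by $\delta$.

\begin{lemma}\label{step-l}
Suppose that AS.4 holds. Then $|s|\le\min[1,t|\xi|]$ and
\begin{equation}\label{second}
\beta g^2\le\E_k\hchi^2\asymp g^2(d^2+\beta),\qquad
\E_ks^2\lesssim t^2(d^2+\beta).
\end{equation}
If moreover $t\le\frac14$, then
\begin{equation}\label{first}
\E_ks=-\sgn(g)\,a\,t\,d+\calO\big(t^3(d^2+\beta)\big),\qquad
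\E_ks^2\asymp t^2(d^2+\beta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\delta\xi_+-\delta'\xi_-$. Then $\hchi=|g\zeta|$,
$\E_k\zeta=ad$ and
\[
s=-\sgn(g)\,\zeta\,\min\big[\,t(1+t^2\zeta^2)^{-1/2},\,1/|\xi|\,\big].
\]
We have $\E_k\zeta^2=\delta^2\E\xi_+^2+\delta'^2\beta$, where
$\E\xi_+^2\in[1,2]$, $\max[\delta,\delta']=1$ and
$|\delta-d|\le\sqrt\beta$. This gives \eqref{second}. If $t\le\frac14$, the
second term of the minimum matters only if $|\xi|>1/t\ge4$, so that
\[
|s+\sgn(g)\,t\zeta|\le t^3|\zeta|^3+t^3|\xi|^3\mathbf 1_{|\xi|>4}.
\]
The right-hand side has expectation $\calO(t^3(\delta^2+\beta))$, by
\eqref{moments} and because $\xi-2$ has the law of $-\xi$. Finally,
$s^2\ge t^2\zeta^2/2$ when $|\xi|\le4$, while
$\E[\xi_+^2\mathbf 1_{|\xi|\le4}]\gtrsim1$ and
$\E[\xi_-^2\mathbf 1_{|\xi|\le4}]\ge\beta-\frac14\E\xi_-^3\ge\beta/4$.
\end{proof}

The next two lemmas are needed only for the lower bounds. They involve a
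sufficiently large horizon $H$. We write $\Lambda=\log H$, and $\tO(X)$
denotes a quantity bounded by $\Lambda^cX$, where $c$ depends only on $n$
and $\varsigma$.

\begin{lemma}\label{regular-l}
Suppose that AS.3 and AS.4 hold. With probability at least $1-H^{-2}$, the
following inequalities hold for every variable, every $k\le H$, every
interval $I$ of iterations up to $H$ and every
$B\ge\max[H^{-2},\max_{l\in I}t_l]$:
\begin{equation}\label{regular}
|\xi_k|\le\Lambda,\qquad
w_k^2\ge\frac\beta2\sum_{l\le k}g_l^2-\tO(1),\qquad
\Big|\sum_{l\in I}(s_l-\E_ls_l)\Big|
\le\tO\Big(\big(\textstyle\sum_{l\in I}\E_ls_l^2\big)^{1/2}+B\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is a Gaussian tail bound. Multiplying $s_l$ or
$\hchi_l^2$ by $\mathbf 1_{|\xi_l|\le\Lambda}$ changes its conditional mean
by less than $H^{-4}$. Freedman's inequality \cite{Fre} states that a
martingale with increments bounded by $M$ exceeds $\lambda$, while the sum
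of its conditional variances is at most $V$, with probability at most
$\exp(-\lambda^2/(2V+2M\lambda))$. Apply it to the centred versions of
$\pm s_l\mathbf 1_{|\xi_l|\le\Lambda}\mathbf 1_{t_l\le B}$, with
$M=2B\Lambda$. A union bound over $I$ and over dyadic values of $B$ and $V$
gives the third inequality. The same argument applied to
$X_l=\hchi_l^2\mathbf 1_{|\xi_l|\le\Lambda}$, for which
$\E_lX_l^2\le\Lambda^2\E_lX_l$, gives
$\sum X_l\ge\frac12\sum\E_lX_l-\tO(1)$. The second inequality then follows
from \eqref{second}.
\end{proof}

We call a run satisfying \eqref{regular} \emph{regular}. Suppose that,
throughout $I$, a variable is at distance at least one from both of its
bounds, that $g_l\ge0$ and that $t_l\le B$, where $B\ge H^{-2}$ is small.
Then $ad=1$, so that $\E_ls_l=-t_l+\calO(t_l^3)$ and
$\E_ls_l^2\lesssim Bt_l$. On a regular run, therefore,
\begin{equation}\label{downhill}
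\sum_{l\in I}s_l\le-\frac12\sum_{l\in I}t_l+\tO(B),
\end{equation}
and symmetrically if $g_l\le0$. In particular, such a variable cannot move
uphill by more than $\tO(B)$. A variable pressed against a bound behaves
differently.

\begin{lemma}\label{settle-l}
Suppose that AS.3 and AS.4 hold, and let $x\in[0,2]$ be a variable whose
partial derivative lies in $[\frac14,1]$ on $\calF$. Let $m$ be an integer
with $2m\le H$, and set
\begin{equation}\label{Wsigma}
W=\sqrt{\beta m},\qquad \sigma=\max\big[1/W,\sqrt{\beta/W}\,\big].
\end{equation}
If $W\ge\Lambda^c$ for a sufficiently large constant $c$, if $m\le k\le2m$
and if the run is regular before iteration $k$, then $v_k\gtrsim W$ and
$|x_k-\rho|\le\tO(\sigma)$.
\end{lemma}

\begin{proof}
By \eqref{regular}, $v\gtrsim W$ and $1/\tO(\sqrt m)\le t\lesssim1/W$ at
iterations $m/2$ to $k$. Thus $t\lesssim\sigma$ and
$t\beta\lesssim\sigma^2$, and every step is $\tO(\sigma)$. Let $e=x-\rho$,
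which has the sign and the order of $d$. If $e\ge\sigma$, then \eqref{first}
gives $\E_ls\le-c'te$ for a constant $c'>0$, and
$\E_ls^2\lesssim\sigma te$. On any interval $I$ of these iterations on which
$e\ge\sigma$, we deduce that
\[
\sum_Is\le-\frac{c'}2\sum_Ite+\tO(\sigma).
\]
The left-hand side is at least $-2$, and $\sigma^2m\ge W$. Hence
$|I|\le\tO(\sqrt m/\sigma)\le\tO(m/\sqrt W)<m/4$. If $e_k\ge\sigma$, the
current excursion above $\sigma$ therefore began after iteration $m/2$. It
began at a value $\tO(\sigma)$ and has since risen by at most $\tO(\sigma)$.
The case $e_k\le-\sigma$ is symmetric.
\end{proof}

\section{An upper complexity bound}\label{upper-s}

Lemma~\ref{settle-l} suggests considering the shifted measure
\[
\chi^\rho(x)=\Big(\sum_{i=1}^ng_i(x)^2\,(\delta_i(x)-\rho)^2\Big)^{1/2}.
\]
A point of the smaller box $\prod_i[\ell_i+\rho,u_i-\rho]$ is first-order
critical for $f$ on that box if and only if $\chi^\rho$ vanishes there.
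Moreover, AS.3 implies that
\begin{equation}\label{shift}
\chi(x)\le\chi^\rho(x)+\rho\qquad(x\in\calF).
\end{equation}

\begin{theorem}\label{upper-t}
Suppose that AS.1--AS.4 hold and that Algorithm~2.1 is applied with
$\tau\in(0,1]$. Then, for $K\ge3$ and $\mu=(1+\beta K)^{1/4}$,
\begin{equation}\label{upper}
\E\Big(\frac1K\sum_{k<K}\chi^\rho(x_k)^2\Big)^{1/2}
\lesssim\Big(\frac1{K^{1/2}}+\frac{\beta^{3/8}}{K^{1/8}}\Big)\log^2K .
\end{equation}
In addition, $\E w_{i,K-1}\lesssim\mu^2\log^2K$ for every variable, and
$\E w_{i,K-1}\lesssim\mu\log^2K$ for every variable without bounds.
\end{theorem}

The proof is given in Appendix~\ref{upper-a}. Its difficulty is that the
mean step is uphill whenever a variable is within $\rho$ of an active bound.
We therefore add to $f$ a penalty of augmented Lagrangian type \cite{Roc},
in which the partial derivative serves as the multiplier and the penalty
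parameter grows with the weight of the variable.

\section{Sharpness and the limit of accuracy}\label{lower-s}

Our example has two parts. The first, a \emph{clock}, has no
$\eps$-critical point, and its objective decreases very slowly. The second,
a \emph{motor}, has an objective which increases along the iterates. Their
sum stays bounded below as long as the motor makes up for the clock.

Throughout this section $\eps$ is sufficiently small, and
\[
H=\eps^{-8},\qquad A=\Lambda^{c_*},\qquad\gamma=1/A .
\]
The constant $c_*$ is chosen larger than the finitely many exponents hidden
in the symbols $\tO$ of our proofs, none of which depends on it. In
particular, $\tO(\gamma)=o(1)$ as $\eps\to0$.

The clock has variables $(q_1,q_2,z)\in[0,D]^2\times\R$, where
$D=\gamma/(100\eps)$. For $j\equiv0,1,2,3$ modulo $4$, let $p_j$ be
$q_1$, $q_2$, $D-q_1$ and $D-q_2$, respectively. Let $\omega(z)$ be equal to
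$1$ on $[1,3]$, to $\sin^2(\pi z/2)$ on $[0,1]\cup[3,4]$, and to $0$
elsewhere. Define $P$ on $[0,D]$ by $P(0)=0$ and
$P'(p)=1/D+\min[1,(7-p)_+]$, so that $0\le P\le8$, and set
\begin{equation}\label{clock}
C(q_1,q_2,z)=\sum_{j\in\mathbb Z}\omega(z-2j)\,P(p_j)-4(z-2).
\end{equation}
The variable $z$ can advance only as $(q_1,q_2)$ travels round the boundary
of the square. While one of $q_1,q_2$ travels, the other is pressed against
a bound and the noise increases its weight. It is then slower when its turn
comes.

\begin{lemma}\label{clock-l}
For the objective $\gamma C$, both $\chi$ and $\chi^\rho$ exceed $\eps$ at
every feasible point. On every regular run started from $(0,D,2)$, the value
of $\gamma C$ at iteration $k\le H$ is at least
$-\frac14-A^3\eps^2\sqrt{k/\beta}$.
\end{lemma}

The motor has two scalar variables $(x,y)\in[0,2]\times\R$. For $j\ge0$, let
$m_j=2^j\lceil A^{40}/\beta\rceil$, let $W_j$ and $\sigma_j$ be given by
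\eqref{Wsigma} for $m=m_j$, and set
\[
r_j=\frac{\sigma_j}A,\qquad
\alpha_j=\frac{\sigma_j\sqrt{W_j}}{A^6},\qquad
J_j=\Big\lceil\frac1{\sigma_j^2A^3}\Big\rceil,\qquad
Y_0=0,\qquad Y_{j+1}=Y_j+2\pi\alpha_jJ_j .
\]
Then $W_j\ge A^{20}$, $A^5r_j\le\alpha_j\le A^{-6}$,
$r_{j+1}\le r_j\le\sqrt2\,r_{j+1}$, $\alpha_{j+1}\le\alpha_j$ and
$Y_j\to\infty$. Let $\psi$ be the piecewise linear function with
$\psi(Y_j)=r_j/4$. For $y\in[Y_j,Y_{j+1}]$, write
$\theta=(y-Y_j)/\alpha_j$ and define
\begin{equation}\label{motor}
M(x,y)=U(y)-\alpha_j^2(1-\cos\theta)
\tanh\frac{x-\rho-3r_j}{\alpha_j},\qquad
U'(y)=r_j\sin^2\theta-\psi(y),
\end{equation}
with $U(0)=0$. For $y\le0$, set $M=U=-r_0y/4$. The function $U$ rises on
average. Nevertheless, $y$ is pushed forward where $\sin\theta>0$ if $x$ is
high, where $\sin\theta<0$ if $x$ is low, and where $\sin\theta=0$ for
every $x$.

Both $C$ and $M$ are continuously differentiable, and their gradients have
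norm and Lipschitz constant $\calO(1)$. We fix $\kappa\in[\frac12,1)$, on
which the required smallness of $\eps$ may depend.

\begin{lemma}\label{motor-l}
Apply Algorithm~2.1 to $\kappa x+\gamma M(x,y)$ from $(0,0)$. With
probability at least $0.95$, we have
$\gamma M(x_k,y_k)\ge A^{-12}(\beta k)^{1/4}-2\gamma$ for all $k\le H$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{lower-a}. To assemble the example,
define $\varphi$ by $\varphi(0)=0$ and
$\varphi'(u)=\min[1,(u+\frac32)_+]$. Thus $\varphi\ge-1$, and
$\varphi(u)=u$ for $u\ge-\frac12$. We consider
\begin{equation}\label{example}
f=\kappa x+\varphi\big(\gamma M(x,y)+\gamma C(q_1,q_2,z)\big),
\end{equation}
with the bounds and the starting values given above.

\begin{theorem}\label{lower-t}
There is $\eps_0>0$, depending only on $\varsigma$ and $\kappa$, such that
the following holds for all $\tau\in(0,1]$ and $\eps\le\eps_0$. Problem
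\eqref{example} satisfies AS.1--AS.4 and, with probability at least $0.9$,
both $\chi$ and $\chi^\rho$ exceed $\eps$ at every iterate of Algorithm~2.1
whose index is at most
\[
K_\eps=\beta^3\eps^{-8}A^{-60}.
\]
\end{theorem}

\begin{proof}
The gradient of $f$ has norm at most $\kappa+\calO(\gamma)\le1$ and
Lipschitz constant $\calO(\gamma)$. Moreover, $f\ge-1$ and $f$ vanishes at
the starting point. Hence AS.1--AS.4 hold.

The algorithm acts on each coordinate separately. As long as
$\gamma(M+C)\ge-\frac12$, its iterates therefore coincide with those of the
two runs in Lemmas~\ref{clock-l} and~\ref{motor-l}, driven by the same
noise. With probability at least $0.9$, the conclusions of both lemmas hold.
For $k\le K_\eps\le H$ we have
$A^3\eps^2\sqrt{k/\beta}\le A^{-12}(\beta k)^{1/4}$, and so
$\gamma(M+C)\ge-\frac14-2\gamma>-\frac12$ along these runs. By induction,
the iterates coincide up to $K_\eps$, and the first statement of
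Lemma~\ref{clock-l} concludes the proof.
\end{proof}

For fixed $\tau$, the rate $K^{-1/8}$ in \eqref{upper} is thus sharp up to
logarithmic factors. We can now state the main result.

\begin{theorem}\label{main-t}
Fix $n\ge5$, $\varsigma\in(0,1]$ and $\eta\in(0,1)$. There are positive
constants $c$, $\eps_0$ and $\tau_0$ such that the complexity of
Algorithm~2.1 under AS.1--AS.4 has the following properties.
\begin{enumerate}
\item[(i)] If $\tau\in(0,1]$ and $(1+\eta)\rho\le\eps\le\eps_0$, then
\[
\frac{\eps^{-2}+\rho^3\eps^{-8}}{\log^c(1/\eps)}\le N(\eps,\tau)
\le\big(\eps^{-2}+\rho^3\eps^{-8}\big)\log^c(1/\eps).
\]
\item[(ii)] If $\tau\le\tau_0$ and $\eps\le(1-\eta)\rho$, then
$N(\eps,\tau)=+\infty$. More precisely, there is a problem on which, with
probability at least $0.8$, $\chi(x_k)>\eps$ for all $k\ge0$.
\item[(iii)] For each $\tau\in(0,1]$, the conclusion of (ii) holds for all
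sufficiently small $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Examples in fewer than $n$ variables are completed by variables on which
$f$ does not depend.

(i) We may replace $\rho^3$ by $\beta^3$. Indeed, \eqref{moments} gives
$\beta\lesssim\rho$, and also $\rho\lesssim\beta\log(1/\eps)$ unless
$\rho<\eps^2$, in which case the term $\eps^{-2}$ dominates. By
\eqref{shift}, $\chi^\rho\le\eta\eps/2$ implies that $\chi\le\eps$. The upper
bound therefore follows from \eqref{upper} and Markov's inequality.

Theorem~\ref{lower-t} gives $N(\eps,\tau)\ge K_\eps$. For the other term,
consider $f(y)=\varphi(-2\eps y)$ on $\R$ with $y_0=0$. Here $\chi=2\eps$
while $y\le1/(4\eps)$, and $\E\sum_{l<k}|s_l|\lesssim\eps k$. Markov's
inequality yields $N(\eps,\tau)\gtrsim\eps^{-2}$.

(ii) It is enough to treat $\eps=(1-\eta)\rho$. Take $\kappa=1-\eta/3$ in
\eqref{example}, so that $\partial f/\partial x\ge1-\eta/2$ everywhere. We
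apply Lemmas~\ref{regular-l} and~\ref{settle-l} to the variable $x$, for each
$m=2^j\lfloor K_\eps\rfloor$ ($j\ge0$) and with horizon $2m$. As $\tau\to0$,
we have $\beta=\rho^{1+o(1)}$ and $K_\eps=\rho^{-5+o(1)}$, whence
\[
W=2^{j/2}\rho^{-2+o(1)},\qquad \sigma\le2^{-j/4}\rho^{3/2+o(1)},\qquad
\log(2m)\lesssim j+\log(1/\rho).
\]
For small $\tau$ and all $j$, the hypothesis on $W$ thus holds and
$\tO(\sigma)\le\eta\rho/2$. The probabilities of failure sum to
$\sum_j(2m)^{-2}\le0.1$. Outside these events,
$\chi\ge(1-\eta/2)^2\rho>\eps$ at all iterations
$k\ge\lfloor K_\eps\rfloor$. Theorem~\ref{lower-t} covers the earlier ones.

(iii) For fixed $\tau$, $K_\eps\to\infty$ as $\eps\to0$. The same argument
applies as soon as $\eps$ is small enough.
\end{proof}

\section{Consequences for numerical practice}\label{num-s}

The terms $\eps^{-2}$ and $\beta^3\eps^{-8}$ are equal for
$\eps=\sqrt\beta$. The experiments of \cite{GJT} use $\eps=10^{-3}$ and
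$\tau\le0.25$. For $\tau=0.25$, one finds $\sqrt\beta\approx4.4\cdot10^{-4}$
and $\rho\approx1.8\cdot10^{-6}$. Disregarding constants and the scaling of
the test problems, these experiments lie in the range where the
deterministic rate survives, and they stop close to its end. For $\tau=0.5$,
one has $\rho\approx4.2\cdot10^{-3}$, which exceeds the requested accuracy.

Theorem~\ref{main-t} also tells how much averaging is needed to restore the
deterministic rate. Fix $\tau$ and suppose that each observed gradient is
the mean of $\lceil\nu\tau^2\log(1/\eps)\rceil$ independent samples. This
divides $\tau$ by the square root of the sample size, so that
$\rho=\eps^{\nu/2+o(1)}$. As $\eps\to0$, the worst-case complexity is then
infinite if $0<\nu<2$, it is $\eps^{-(8-3\nu/2)+o(1)}$ if $2<\nu<4$, and it
is $\eps^{-2+o(1)}$ if $\nu\ge4$.

\section{Conclusions}\label{concl-s}

We have determined, up to logarithmic factors, the complexity of first-order
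Adagrad with bounds under relative Gaussian noise, for fixed $n\ge5$ and
under AS.1--AS.4. The order $\eps^{-2}$ of \cite{GJT} survives down to
accuracies of about $\sqrt\rho$. The cost then grows to about $\eps^{-5}$ at
$\eps=2\rho$ and, for small noise levels, accuracies below $(1-\eta)\rho$
may never be reached.

The example is adversarial, and we have not tried to reduce the powers of
the logarithms. Whether the upper bound is sharp for $n\le4$ is left open.
So are the cases of nonzero Hessian approximations and of the diminishing
stepsizes of \cite[Section~4]{GJT}.

\appendix
\section{Proof of Theorem~\ref{upper-t}}\label{upper-a}

In this proof $\Lambda=\log K$. Unmarked sums are over $k<K$, for one
variable.

\paragraph{Preliminary estimates.}
Let $\xi_*=\max_{i,\,k<K}|\xi_{i,k}|$, so that $\E\xi_*^2\lesssim\Lambda$.
Since $\hchi^2=w^2-v^2\le\xi_*^2$,
\[
\sum\frac{\hchi^2}{v^2}\le\sum\frac{\hchi^2}{w^2}
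+\xi_*^2\sum\Big(\frac1{v^2}-\frac1{w^2}\Big)
\le\log\Big(1+\frac{K\xi_*^2}\varsigma\Big)+\frac{\xi_*^2}\varsigma .
\]
By \eqref{moments}, $b\lesssim\Lambda\beta$ if $\tau^{-2}\le2\Lambda$, and
$b\lesssim1/K$ otherwise. With \eqref{second} and the Cauchy--Schwarz
inequality, we obtain
\begin{equation}\label{sums}
\E\sum t^2(d^2+\beta)\lesssim\Lambda,\qquad
\E\sum(b+\beta)\,t\lesssim\mu^2\Lambda^2 .
\end{equation}
Let $h=c_0\mu/v$, where the constant $c_0\ge1$ is chosen below. We call a
variable \emph{light} while $h>\frac18$, and \emph{heavy} afterwards. The
same splitting shows that the sum of $\hchi^2/v$ over the iterations at
which it is light is at most $2(8c_0\mu+\xi_*)+\xi_*^2/\sqrt\varsigma$. Hence
\begin{equation}\label{light}
\E\sum_{\rm light}\frac{g^2(d^2+b)}v\lesssim\mu\Lambda^2 .
\end{equation}
For a light variable we use only the bound $\E_k[gs]\le bg^2/v$, which holds
because $gs\le g^2\xi_-/v$.

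\paragraph{The penalty.}
For $p\in[1/\mu,1]$, $e\ge-\rho$ and $h\le\frac18$, define
\[
\Psi(p,e,h)=\max_{1/\mu\le\lambda\le2}
\Big\{-\Big(\lambda-\frac1\mu\Big)e-hQ(\lambda,p)\Big\},\qquad
Q(\lambda,p)=p\nu^2+\frac{\nu_+^3}3,\quad\nu=\lambda-p .
\]
Since $\nu\ge-p$, the derivatives of $Q$ satisfy
\[
Q_\lambda=2p\nu+\nu_+^2,\qquad |Q_p|=|\nu_-^2-2p\nu|\le3p|\nu|,\qquad
Q_{\lambda\lambda}\ge2p,\qquad|Q_{\lambda p}|\le4p .
\]
From now on, $\lambda$ and $\nu$ refer to the unique maximizer. Its
optimality conditions give
\begin{equation}\label{opt}
\nu e\le0,\qquad 2hp|\nu|\le|e|,\qquad\text{and}\qquad
|e|\le|\nu|\ \text{ if }\ 1/\mu<\lambda<2 .
\end{equation}
If $e\ge\frac14$, then $\lambda=1/\mu$ and $\Psi$ does not depend on $e$, so
that we may allow $e=+\infty$. The function $\Psi$ is bounded and Lipschitz
in $h$, with absolute constants. Its other derivatives are
$\Psi_e=1/\mu-\lambda$ and $\Psi_p=-hQ_p$. The maximizer is Lipschitz with
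constant $1/(2hp)$ in $e$ and constant $2$ in $p$, so $\Psi_p$ is
$\calO(1)$-Lipschitz in both. Changing first $e$ and then $p$, we obtain
\begin{equation}\label{taylor}
\Psi(p+\bar p,e+\bar e,h)-\Psi(p,e,h)\le
\Psi_e\bar e+\frac{\bar e^2}{4hp}+\Psi_p\bar p+\calO(\bar e^2+\bar p^2).
\end{equation}
Let $\Phi_k$ be $f(x_k)$ plus the sum, over the heavy variables, of
\[
\Psi\big(\max[g,1/\mu],\,x-\ell-\rho,\,h\big)
+\Psi\big(\max[-g,1/\mu],\,u-x-\rho,\,h\big).
\]
The changes of $\Phi$ due to the decrease of $h$, and to variables becoming
heavy, total $\calO(1)$ over the whole run. We bound the others by
\eqref{taylor} and by $f(x_{k+1})\le f(x_k)+g_k^Ts_k+\frac12\|s_k\|^2$,
noting that $|\bar e|,|\bar p|\le\|s_k\|$.

\paragraph{The contribution of a heavy variable.}
Here $t\le\frac18$ and, by symmetry, we may assume that $g\ge0$. The letters
$p,e,\lambda,\nu$ refer to the penalty for the lower bound. If $\delta<1$,
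then $d=e$. Otherwise $d\ge1-\rho$ and $e\ge1-\rho$, and both give the same
maximizer $\lambda=1/\mu$. Thus \eqref{opt} holds with $d$ in place of $e$.
Define
\[
\Delta=t\,|d|\,\big(|\nu|+\min[g,1/\mu]\big).
\]
The last factor equals $g$ if $\lambda=1/\mu$, is at least one if
$\lambda=2$, and is at least $|d|$ otherwise. As $g\le1$ and $|d|\le1$, it
follows that
\begin{equation}\label{Delta}
\Delta\ge g^2d^2/v .
\end{equation}

Consider first the terms linear in $s$, for which we use \eqref{first}. The
penalty for the upper bound has a nonnegative derivative in $x$, which
vanishes unless $u-x<\rho$. In that case $d>0$, so its product with $-atd$
is nonpositive. The other linear terms have the coefficient
$g+\Psi_e=\min[g,1/\mu]-\nu$. Since $\nu d\le0$, $d\ge-\rho$ and $a\rho=b$,
the linear terms have conditional expectation at most
\[
-\Delta+\frac{2bt}\mu+\calO\big(t^2(d^2+\beta)\big).
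\]

Consider next the terms $\bar e^2/(4hp)$. Since $\mu p\ge1$ and $p\ge g$,
the one for the lower bound has conditional expectation
\[
\frac{v\,\E_ks^2}{4c_0\mu p}\lesssim\frac{g^2(d^2+\beta)}{c_0\mu p\,v}
\le\frac1{c_0}\Big(\frac{g^2d^2}v+\frac{\beta t}\mu\Big),
\]
with a constant independent of $c_0$. If $\delta\le\frac12$, then
$u-x\ge\frac32$ and $|s|\le1$, so that the second argument of the other
penalty stays above $\frac14$ and its term may be omitted. If
$\delta>\frac12$, then $\beta\lesssim d^2$ and that term has conditional
expectation $\calO(g^2d^2/(c_0v))$. By \eqref{Delta}, we may choose $c_0$ so
that the two together are at most $\Delta/4+\calO(\beta t/\mu)$.

Consider finally the terms $\Psi_p\bar p$. If $g\ge1/(2\mu)$, then $p\le2g$
and \eqref{opt} gives
\[
\Psi_p^2\le9h^2p^2\nu^2\le\tfrac92hp|\nu||d|\le9c_0\mu\Delta,
\qquad\text{so that}\qquad
|\Psi_p\bar p|\le\frac\Delta4+9c_0\mu\|s_k\|^2 .
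\]
If $g<1/(2\mu)$, then $\bar p=0$ unless $\|s_k\|\ge1/(2\mu)$, and thus
$|\Psi_p\bar p|\lesssim|\bar p|\le2\mu\|s_k\|^2$. This last argument also
covers the penalty for the upper bound, because $-g\le0$.

Altogether, a heavy variable contributes at most
\[
-\frac{g^2d^2}{2v}+\calO\Big(\frac{(b+\beta)t}\mu+t^2(d^2+\beta)
+\mu\,\E_k\|s_k\|^2\Big)
\]
to the conditional expectation of the change in $\Phi$.

\paragraph{Conclusion.}
By AS.2, $\Phi_0-\Phi_K\lesssim1$. Summing over variables and iterations,
and using \eqref{second}, \eqref{sums} and \eqref{light}, we find that
\[
\E S\lesssim\mu\Lambda^2,\qquad\text{where}\qquad
S=\sum_{i=1}^n\sum_{k<K}\frac{g_{i,k}^2d_{i,k}^2}{v_{i,k}} .
\]
Since $w-v\le\hchi^2/v$, we deduce that
$\E w_{i,K-1}\lesssim1+\E S+\E\sum\beta t\lesssim\mu^2\Lambda^2$. For a
variable without bounds, $\beta\lesssim d^2$ and the last sum is not needed.
Finally, $|\delta-\rho|\le|d|$ gives
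$\sum_{k<K}\chi^\rho(x_k)^2\le S\max_iw_{i,K-1}$. By the Cauchy--Schwarz
inequality, the square root of this sum has expectation
$\calO(\mu^{3/2}\Lambda^2)$, which yields \eqref{upper}. \qed

\section{Proofs of Lemmas~\ref{clock-l} and~\ref{motor-l}}\label{lower-a}

\subsection*{Proof of Lemma~\ref{clock-l}}

We have $C_z\le-4$ for $z\in[2j-1,2j]$, and
\[
C_z=\omega'(z-2j)P(p_j)-4\qquad\text{for } z\in[2j,2j+1].
\]
If $C_z\le-1$, both measures are at least $(1-\rho)\gamma>\eps$. Otherwise
$\omega'P(p_j)>3$. Since $\omega'\le\pi/2$, this forces $p_j>1$. Since
$P\le8$ and $\omega'^2\le\pi^2\omega$, it also forces $\omega>1/80$. The
coordinate defining $p_j$ occurs in no other nonzero term of \eqref{clock}.
For this coordinate, $\delta=1$ and $|g|\ge\gamma/(80D)=5\eps/4$, so that
both measures again exceed $\eps$.

Consider now a regular run, up to iteration $H$. All partial derivatives are
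$\calO(\gamma)$. Hence all steps are $o(1)$ and, by \eqref{downhill}, a
variable at distance at least one from its bounds moves uphill by at most
$o(1)$ while its partial derivative keeps a constant sign. Let $k_j$ and
$k_j'$ be the first iterations at which $z\ge2j$ and $z\ge2j+1$. We claim
that, for $j\ge-1$,
\begin{equation}\label{held}
p_j\le5\quad\text{at iterations } k_j',\dots,k_{j+2}.
\end{equation}
Let $j\ge1$. We have $C_z\ge0$ when $z\in[2j+\frac14,2j+\frac34]$ and
$p_j\ge4$. So $p_j\le4$ at some iteration of the last crossing of this
interval before $k_j'$. From then on $z\ge2j$, because $C_z<0$ on
$[2j,2j+\frac1{20}]$. Until $k_{j+2}$, the function $C$ is therefore
nondecreasing in $p_j$, which cannot climb from $4$ to $5$. For $j=0$, the
same argument starts from the initial value $p_0=0$. For $j=-1$, the claim
concerns only the initial value $p_{-1}=0$.

For $j\ge1$, call \emph{phase} $j$ the $T_j$ iterations $k_j\le k<k_j'$.
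During this phase $z\in[2j-o(1),2j+1]$, so that $\omega(z-2(j-1))=1$. By
\eqref{held}, the coordinate defining $p_{j-1}$ then has $|g|\ge\gamma$.
Also by \eqref{held}, $p_j=D-p_{j-2}$ goes from at least $D-5$ to at most
$5$. On $[7,D-7]$, its steps are at most $\Lambda\gamma/(Dv)$, where $v$ is
its weight at the start of the phase. Thus
$T_j\ge D^2v/(2\Lambda\gamma)$.

This coordinate had $|g|\ge\gamma$ in phases $j-1,j-3,\dots$. Using
\eqref{regular} and $v^2\ge\varsigma$, we obtain
$v^2\ge(1+\beta\gamma^2(T_{j-1}+T_{j-3}+\cdots))/\tO(1)$. Every phase
completed by iteration $H$ therefore satisfies
\[
T_j\ge T_*\big(1+\beta(T_{j-1}+T_{j-3}+\cdots)\big)^{1/2},
\qquad\text{where}\quad T_*=\eps^{-2}A^{-3}.
\]
The numbers $\bar T_j=T_j/(\beta T_*^2)$ thus satisfy $\bar T_1\ge\eps^2$
and $\bar T_j^2\ge\bar T_{j-1}+\bar T_{j-3}+\cdots$. In particular
$\bar T_j\ge\bar T_{j-1}^{1/2}$, which gives $\bar T_{j_*}\ge\frac12$ for
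some $j_*=\calO(\Lambda)$. Because $(i+1)+(i-1)+\cdots\ge(i+2)^2/8$,
induction on $i$ then shows that $\bar T_{j_*+i}\ge(i+1)/8$. Completing
phase $j_*+i$ thus takes at least $\beta T_*^2i^2/16$ iterations, and so
\[
z_k\lesssim\Lambda+\sqrt{k/\beta}\,/\,T_*\qquad(k\le H).
\]
The lemma follows from $\gamma C\ge-4\gamma z$. \qed

\subsection*{Proof of Lemma~\ref{motor-l}}

On $[Y_j,Y_{j+1}]$ we have $r_j/6\le\psi\le r_j/4$, so that $U$ gains at
least $\alpha_jr_j$ over each period. Both its variation within a period and
$|M-U|$ are $o(1)$. Hence $M\ge-1$ everywhere, and
\begin{equation}\label{gain}
M(x,y)\ge J_j\alpha_jr_j-1\ge A^{-10}\sqrt{W_j}-1
\qquad\text{if } y\ge Y_{j+1}-r_{j+1}.
\end{equation}
In particular, the motor satisfies AS.1--AS.4. Apply Theorem~\ref{upper-t}
and Markov's inequality for each of the $\calO(\Lambda)$ indices $j$ with
$m_{j+1}\le H$. With probability at least $0.98$, the run is regular and,
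for all these $j$, the weights of $x$ and $y$ satisfy
\begin{equation}\label{weights}
w_x\le\tO(W_j)\quad\text{and}\quad w_y\le\tO(\sqrt{W_j})
\quad\text{before iteration } m_{j+1}.
\end{equation}

\paragraph{The variable $y$ does not slip back.}
Call the points $y^*=Y_j+i\pi\alpha_j$ ($0\le i<2J_j$) \emph{notches}, where
$m_j\le H$. On $[Y_j,Y_{j+1}]$ and with $e=x-\rho$,
\begin{equation}\label{My}
M_y=r_j\sin^2\theta-\psi(y)-\alpha_j\sin\theta\,
\tanh\frac{e-3r_j}{\alpha_j}.
\end{equation}
The last term is at most $|y-y^*|$ in absolute value. It follows that
$M_y\le-r_j/8$ whenever $|y-y^*|\le r_j/30$, for every $x$. This is also
true to the left of $y^*=Y_j$. Moreover, $|M_y|\lesssim r_j+|y-y^*|$
everywhere, by Lipschitz continuity.

On a regular run, a step from $y\ge y^*$ therefore ends above
$y^*-\tO(\gamma r_j)$. By \eqref{downhill} with $B=\calO(\gamma r_j)$, the
variable then loses at most a further $\tO(\gamma r_j)$ before it returns
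above $y^*$. Thus, once $y$ has reached a notch, it stays above
$y^*-r_j/30$ until iteration $H$.

\paragraph{Favourable values of $x$ advance $y$.}
Fix $j$ with $m_{j+1}\le H$, and drop this index. Suppose that $y$ has
reached $Y_j$ by iteration $m$. We follow the run from iteration $m$, and
stop it at iteration $2m$ or as soon as \eqref{regular} or \eqref{weights}
has failed. All durations below refer to the stopped run.

Let $y^*=Y_j+i\pi\alpha$ be the last notch reached. We say that $e$ is
\emph{favourable} if $i$ is even and $e\ge5r$, or if $i$ is odd and
$e\le r$. Since $\alpha\tanh(2r/\alpha)\ge r$, \eqref{My} then gives
$M_y\le-r/8$ on the whole of $[y^*-r/30,y^*+\pi\alpha]$.

Suppose that $e$ is favourable during $T=\lceil W/A^3\rceil$ consecutive
iterations, but that the next notch is not reached. Then \eqref{downhill}
with $B=\calO(\gamma\alpha)$ and \eqref{weights} show that $y$ advances by
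at least
\[
\frac{\gamma rT}{\tO(\sqrt W)}-\tO(\gamma\alpha)
\ge\frac{A\alpha}{\tO(1)}-\tO(\gamma\alpha)>4\alpha,
\]
a contradiction. So $T$ consecutive favourable iterations suffice to reach
the next notch.

\paragraph{Favourable values occur often.}
Before the run is stopped, Lemma~\ref{settle-l} and \eqref{weights} give
$|e|\le R$ for some $R=\tO(\sigma)$, and hence $d=e$. They also give
$1/\tO(W)\le t\lesssim1/W$. Thus $e\ge-R'$, where $R'=\min[\rho,R]$. We have
\begin{equation}\label{rR}
rR'\le\tO\Big(\frac\beta{AW}\Big)=o(t\beta).
\end{equation}
Indeed, if $\sigma^2=\beta/W$, this follows from $R'\le R$. If $\sigma=1/W$,
it follows from $R'\le\rho\lesssim\Lambda\beta$, which is a consequence of
\eqref{moments} and $\beta\ge1/H$.

Let $F(e)=(e+R'-6r)^2$. For $-R'\le e\le6r$ we have $e(e+R'-6r)\le6rR'$.
By \eqref{first} and \eqref{rR},
\[
\E_kF(e+s)-F(e)\ge-12\,a\,t\,rR'-\calO\big(t^3(e^2+\beta)\big)+\E_ks^2
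\gtrsim t^2\beta\ge\frac1{\tO(m)} .
\]
At any stopping time, $|e|$ is at most $R$ plus one step, and steps are
$\calO(\sigma\max_{k\le H}|\xi_k|)$. The expected value of $F$ at that time
is therefore $\tO(\sigma^2)$. By optional stopping, the expected wait for
the event $e\ge6r$ is $\tO(\sigma^2m)$, whatever the past of the run.

In the other direction, \eqref{first} gives $\E_ks\le-tr/4$ while $e>r/2$.
The expected wait for the event $e\le r/2$ is therefore
$\tO(\sigma W/r)=\tO(AW)$, which is $\tO(A\sigma^2m)$ because
$\sigma^2m\ge W$.

Over the next $T$ iterations, the conditional means of the steps of $x$ sum
in absolute value to $\tO(T\sigma/W)=\tO(\sigma/A^3)$. Their conditional
variances sum to $\calO(T(R^2+\beta)/W^2)=\tO(\sigma^2/A^3)$. By
Kolmogorov's inequality for martingales, $e$ stays within
$r/2=\sigma/(2A)$ of its starting value with conditional probability at
least $\frac12$.

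\paragraph{Conclusion.}
An \emph{attempt} consists in waiting for $e\ge6r$ or for $e\le r/2$,
according to the parity of $i$, and then performing $T$ iterations. Given
the past, its expected duration is $\tO(A\sigma^2m)$. With probability at
least $\frac12$, it ends with the next notch reached or with the run
stopped. The expected time until $y$ reaches $Y_{j+1}$ or the run is stopped
is thus
\[
\tO(JA\sigma^2m)=\tO(m/A^2).
\]
By Markov's inequality, this time equals $m$ with probability
$\tO(A^{-2})$. Since $y_0=Y_0$, induction and a union bound over $j$ show
that, with probability at least $0.95$, the run is regular and $y$ reaches
$Y_{j+1}$ by iteration $m_{j+1}$ whenever $m_{j+1}\le H$.

On this event, let $k\le H$. If $m_{j+1}\le k<m_{j+2}$ for some $j\ge0$,
then $y_k\ge Y_{j+1}-r_{j+1}$ and $\beta k\le4W_j^2$, so the conclusion
follows from \eqref{gain}. If $k<m_1$, then
$A^{-12}(\beta k)^{1/4}\le\gamma$, and it follows from $M\ge-1$. \qed

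\end{document}
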